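# A Sharp Threshold for Multiple Objectives Satisficing with Known Mean, Covariance and Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lam, Ng, Sim and Song bound the worst-case probability that several affine objectives all meet their targets by a shortfall-aware criterion (S-MOS), and bound that criterion in turn by a conic program. We ask when these two steps lose nothing. Suppose that the uncertain factors have mean zero, a known nonsingular covariance with eigenvalues at most $\theta\le 2/3$, and a compact convex support containing $[-1,1]^m$. We show that the three quantities are equal as soon as one of them exceeds $8\theta/(2+\theta)^2$, whatever the numbers of factors and objectives. This dimension-free threshold cannot be lowered, even for uncorrelated factors on a box. It is also a computational threshold. For polytopal supports, values above it can be computed to any number of digits in polynomial time, whereas doing so down to any fixed lower level is NP-hard. For factors with the mean, covariance and support of the uniform distribution on a cube, the threshold is $24/49$.

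Keywords: satisficing, joint chance constraints, moment problems, distributionally robust optimization

## 1 Introduction

We study how well a set of uncertain objectives can be guaranteed to meet their targets when only the mean, covariance and support of the underlying factors are known. The most direct measure is the worst-case success probability. Lam et al. (2013) replace it by the shortfall-aware multiple objective satisficing (S-MOS) criterion, a lower bound that favors diversification. The worst-case expectations in that criterion are NP-hard to evaluate in general. They therefore pass to a second lower bound, the supremum convolution of a mean-support bound and a mean-covariance bound. It is natural to ask how much the two replacements cost.

The answer is known when the support is unrestricted. The worst-case probability is then given by a semidefinite program (Vandenberghe et al., 2007), which extends the inequality of Marshall and Olkin (1960). The S-MOS criterion corresponds to the optimally scaled conditional value-at-risk (CVaR) approximation of Chen et al. (2010), and Zymler et al. (2013) prove that this approximation is exact. For bounded supports they give conservative approximations. Indeed, restricting the support makes second-moment problems NP-hard (Bertsimas and Popescu, 2005).

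There are several ways around this difficulty. One is to accept a convolution bound (Natarajan et al., 2010; Goh and Sim, 2010). Another is to treat the covariance as an upper bound only, which enlarges the family of distributions and restores tractability (Delage and Ye, 2010; Wiesemann et al., 2014; Hanasusanto et al., 2015). A third is to prescribe cross moments only within small blocks (see, for instance, Murthy and Padmanabhan, 2026). Kuhn et al. (2025) survey the area. We know of no published condition, independent of the dimension, under which the tractable bounds are exact for a fully prescribed covariance on a box.

We give such a condition. Let $\theta<1$ bound the covariance, measured relative to a box that is centered at the mean and contained in the support. Put

$$
q^*(\theta)=\begin{cases}8\theta/(2+\theta)^2 & \text{if } 0<\theta\le 2/3,\\[2pt] 3\theta/(2+\theta)&\text{if } 2/3<\theta<1.\end{cases}\tag{1}
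$$

Above the level $q^*(\theta)$, the conic bound, the S-MOS criterion and the worst-case success probability coincide. For $\theta\le2/3$ this level is optimal in two senses. Immediately below it, the conic bound can be inexact on a box. At every lower level, high-precision evaluation of the other two quantities is NP-hard on polytopes. The blending study of Lam et al. (2013) has $\theta=1/3$, so in that family their semidefinite bound is exact whenever success is guaranteed to be at least as likely as failure.

The main step is a completion theorem. As in Vandenberghe et al. (2007), we place mass on the failure event and then look for a distribution that carries the remaining moments. This is immediate in the whole space. Here the distribution must stay in the support, and its mean is off center. The closest earlier result is due to Ball and Prodromou (2009): every central section of $[-1,1]^m$ carries a distribution whose second moment dominates the identity on that section. We prove an off-center version with exactly prescribed moments. The use of distances to faces goes back to Rogers (1958); see also Karasev (2026). Random walks from face to face are familiar from discrepancy theory (Lovett and Meka, 2015). Our sharp constant comes from treating the first step of the walk separately.

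Section 2 defines the three criteria. Section 3 proves the completion theorem and the equality of the criteria. Section 4 shows what fails below the threshold, and Section 5 concludes.

**Notations:** A tilde marks a random quantity and a prime denotes transposition. We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $\preceq$ for the semidefinite order. For $z\in\Re^m$ let $\hat z=(1,z')'$, and for a finite nonnegative measure $\nu$ let $M(\nu)=\int\hat z\hat z'\,d\nu$. We abbreviate $\min\{\min_i a_i,b\}$ to $\min_i\{a_i,b\}$. Whenever $p$ and $q$ appear together, $p+q=1$.

## 2 Three criteria under distributional ambiguity

Let $\mathcal W\subset\Re^m$ be compact and convex, and let $\Sigma\succ0$. We translate the mean to zero and set $\Gamma=\mathrm{diag}(1,\Sigma)$. The family of interest is

$$
\mathbb F=\{\mathbb P:\ \mathbb P(\tilde z\in\mathcal W)=1,\ \mathbb E_{\mathbb P}(\tilde z)=0,\ \mathbb E_{\mathbb P}(\tilde z\tilde z')=\Sigma\}.
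$$

Let $\mathbb G\supseteq\mathbb F$ be the family in which the last condition is relaxed to $\mathbb E_{\mathbb P}(\tilde z\tilde z')\preceq\Sigma$.

**Definition 1** *The pair $(\Sigma,\mathcal W)$ has dispersion at most $\theta$ if there is a matrix $C$, with any number of rows, such that*

$$
\{z:\|Cz\|_\infty\le1\}\subseteq\mathcal W\qquad\text{and}\qquad C\Sigma C'\preceq\theta I.
$$

For example, this holds if $\mathcal W\supseteq[-1,1]^m$ and $\Sigma\preceq\theta I$. Uncorrelated factors with variances $\sigma_j^2$ on the box $\prod_j[-\delta_j,\delta_j]$ have dispersion at most $\max_j\sigma_j^2/\delta_j^2$. We assume throughout that the dispersion is at most some $\theta<1$. Remark 2 below shows that $\mathbb F$ is then nonempty.

The target excesses are affine functions $x_i(z)$, $i\in N=\{1,\dots,n\}$. As in the definition of S-MOS, objectives that are nonnegative on $\mathcal W$ are discarded, and all criteria equal one if none remains. We therefore assume that *each $x_i$ takes a negative value on $\mathcal W$*. The worst-case success probability and the S-MOS criterion are

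$$
\varphi=\inf_{\mathbb P\in\mathbb F}\mathbb P\big(x(\tilde z)\ge0\big),\qquad
\alpha=\sup_{u\ge0}\ \inf_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\Big(\min_i\{u_ix_i(\tilde z),1\}\Big).
$$

Consider affine functions $\ell=(\ell_i)_{i\in N}$ and a constant $b$. Let $\pi_A(\ell,b)$ be the infimum of $\mathbb E(\min_i\{\ell_i(\tilde z),b\})$ over distributions on $\mathcal W$ with mean zero. Let $\pi_B(\ell,b)$ be the infimum over distributions on $\Re^m$ with mean zero and covariance $\Sigma$. The approximation of Lam et al. (2013, Section 3.1) is

$$
\bar\alpha=\sup_{u\ge0}\pi_{AB}\big((u_ix_i)_{i\in N},1\big),\qquad
\pi_{AB}(\ell,b)=\sup_{h,\,b_A}\big\{\pi_A(h,b_A)+\pi_B(\ell-h,b-b_A)\big\},
$$

where $h$ ranges over tuples of affine functions and $b_A$ over constants. It is the value of a single conic program, which is semidefinite when $\mathcal W$ is a polytope.

We compare all three criteria with one auxiliary quantity. Let $S=\{z\in\mathcal W:\min_ix_i(z)<0\}$ and $S_i=\{z\in\mathcal W:x_i(z)\le0\}$, and define

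$$
\tau=\sup\{\nu(S):\ \nu\text{ is a measure on }S,\ M(\nu)\preceq\Gamma\}.
$$

The following facts rest on standard duality arguments.

**Proposition 1** *We have*

$$
\tau=\min\{\mathrm{tr}(F\Gamma):\ F\succeq0,\ \hat z'F\hat z\ge1\ \ \forall z\in S_i,\ i\in N\}\tag{2}
$$

*and $1-\tau\le\bar\alpha\le\alpha\le\varphi$. Moreover, $\bar\alpha\le\mathbb Q(\min_ix_i(\tilde z)>0)$ for every $\mathbb Q\in\mathbb G$.*

**Proof :** For $M\succeq0$, define $\tau(M)$ as $\tau$ with $M$ in place of $\Gamma$. This function is finite, nonnegative, concave and positively homogeneous, so it has a supergradient $F$ at $\Gamma\succ0$. By homogeneity, $\tau=\mathrm{tr}(F\Gamma)$ and $\tau(M)\le\mathrm{tr}(FM)$ for all $M\succeq0$. Hence $F\succeq0$, and $f(z)=\hat z'F\hat z\ge\tau(\hat z\hat z')\ge1$ on $S$. Each $S_i$ lies in the closure of $S$, so $F$ is feasible in (2). Conversely, every feasible pair $(\nu,F)$ satisfies $\nu(S)\le\mathrm{tr}(FM(\nu))\le\mathrm{tr}(F\Gamma)$. This proves (2).

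The function $f$ is convex, and the constraint $x_i\le0$ has a Slater point in $\mathcal W$. So there is $u_i\ge0$ with $f+u_ix_i-1\ge0$ on $\mathcal W$. Let $h_i$ be the tangent affine function to $f+u_ix_i-1$ at a minimizer over $\mathcal W$. First-order optimality gives $h_i\ge0$ on $\mathcal W$, and convexity gives $u_ix_i-h_i\ge1-f$ on $\Re^m$. Since also $1\ge1-f$,

$$
\bar\alpha\ \ge\ \pi_A(h,0)+\pi_B\big((u_ix_i-h_i)_i,1\big)\ \ge\ 1-\tau .
$$

Finally, let $\mathbb Q\in\mathbb G$. Both $\pi_A(\ell,b)$ and $\pi_B(\ell,b)$ are at most $\mathbb E_{\mathbb Q}(\min_i\{\ell_i,b\})$. For $\pi_B$, add independent Gaussian noise to raise the covariance to $\Sigma$, and use Jensen's inequality. The minimum is superadditive, so the same bound holds for $\pi_{AB}$. Taking $\mathbb Q\in\mathbb F$ gives $\bar\alpha\le\alpha$. The remaining claims follow because $\min_i\{u_ix_i,1\}$ is at most the indicator of $\{\min_ix_i>0\}$. ■

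## 3 Exactness above the threshold

By Proposition 1, the three criteria agree if nearly optimal measures in the definition of $\tau$ extend to members of $\mathbb F$. We now construct such extensions.

### 3.1 Distributions with prescribed moments

For a point $y$ of a polytope $K\subset\Re^d$, let $k(y)$ be the codimension of the smallest face of $K$ that contains $y$.

**Lemma 1** *Let $K\subset\Re^d$ be a polytope with the origin in its interior. Suppose that:*

1. *the origin divides every chord of $K$ through it into two segments whose lengths have product at least one;*
2. *$|y|^2\ge k(y)$ whenever $y\in K$ and $k(y)\ge2$.*

*Then $K$ carries a distribution with mean zero and covariance $I$.*

**Proof :** Otherwise we can separate $(0,I)$ from the compact convex hull of $\{(y,yy'):y\in K\}$. This gives a symmetric matrix $A$ and a vector $h$ with

$$
y'Ay+h'y<\mathrm{tr}(A)\qquad\forall y\in K.\tag{3}
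$$

Taking $y=0$ shows that $\mathrm{tr}(A)>0$. Let $\lambda_1\ge\dots\ge\lambda_s>0$ be the positive eigenvalues of $A$, and put $\lambda_j=0$ for $j>s$. For $j\le s$, let $E_j$ be the span of the first $j$ vectors of a corresponding orthonormal system of eigenvectors.

Let $\psi$ be the continuous function with $\psi(0)=0$, slope $\lambda_2$ on $[0,2]$, and slope $\lambda_{j+1}$ on $[j,j+1]$ for $j\ge2$. It is concave and nondecreasing. Define

$$
\Phi(y)=y'Ay-\psi(|y|^2).
$$

We run a random walk from the origin and stop it when $k(y)\ge s$. Suppose that the current point $y$ has $k=k(y)<s$. Its smallest face has dimension $d-k$, so some unit vector $t\in E_{k+1}$ is parallel to that face. The line $y+\Re t$ meets the face in a segment with $y$ in its relative interior. Jump to one of the two endpoints, with the probabilities that make the expected displacement zero. The codimension strictly increases, so the walk stops within $s$ steps.

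The variance $v$ of a step is the product of the distances to the two endpoints. The step increases $|y|^2$ by $v$ in expectation, and $y'Ay$ by $v\,t'At\ge\lambda_{k+1}v$. By condition 2, the right derivative of $\psi$ at $|y|^2$ is at most $\lambda_{\max\{2,k+1\}}$. Concavity of $\psi$ shows that the expected increase of $\Phi$ is at least

$$
\big(\lambda_{k+1}-\lambda_{\max\{2,k+1\}}\big)\,v .
$$

This is zero for $k\ge1$. For the first step it is at least $\lambda_1-\lambda_2$, by condition 1.

The terminal point $\tilde y$ therefore has mean zero and satisfies $\mathbb E(\Phi(\tilde y))\ge\lambda_1-\lambda_2$. Moreover,

$$
\psi(|\tilde y|^2)\ge\lambda_2+\sum_{j=2}^s\lambda_j .
$$

For $s\ge2$ this follows from $|\tilde y|^2\ge s$, and for $s=1$ both sides vanish. Hence $\mathbb E(\tilde y'A\tilde y)\ge\sum_{j\le s}\lambda_j\ge\mathrm{tr}(A)$, which contradicts (3). ■

**Proposition 2** *Let $0<p\le1$ and $r>0$ satisfy*

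$$
\sqrt2\,r\ge1+\sqrt p\qquad\text{and}\qquad r^2\ge1+p/2.\tag{4}
$$

*Let $c$ be a vector and $V$ a matrix of full column rank with*

$$
cc'/p+VV'\preceq I/r^2.\tag{5}
$$

*Then there is a random vector $\tilde y$ with mean zero, covariance $I$ and $\|c+V\tilde y\|_\infty\le1$.*

**Proof :** Since $|c|^2\le p/r^2<1$, the polytope $K=\{y:\|c+Vy\|_\infty\le1\}$ has the origin in its interior. This also settles the case in which $V$ has no columns. We verify the two conditions of Lemma 1.

*Condition 2:* If $k(y)=k$, then at least $k$ coordinates of $c+Vy$ equal $\pm1$. By (5), the matrix $[\,c/\sqrt p\ \ V\,]$ has norm at most $1/r$. Hence $k\le|c+Vy|^2\le(p+|y|^2)/r^2$. For $k\ge2$, (4) gives $|y|^2\ge kr^2-p\ge k$.

*Condition 1:* Let the chord have endpoints $at$ and $-bt$, where $|t|=1$ and $a,b>0$. Put $v=Vt$, so that $cc'/p+vv'\preceq I/r^2$. Changing the sign of a row of $[\,c\ \ V\,]$ affects neither $K$ nor (5). We may thus assume that $c_i+av_i=1$ for some $i$, and so $v_i>0$. Let coordinate $j$ be active at the other endpoint.

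If $j=i$, then $c_i-bv_i=-1$ and $ab\,v_i^2=1-c_i^2\ge v_i^2$, as required.

If $j\ne i$, we may assume that $c_j-bv_j=1$. Then $v_j<0$ and $ab\,|v_iv_j|=(1-c_i)(1-c_j)$. Write $c_\pm=(c_i\pm c_j)/2$ and $v_\pm=(v_i\pm v_j)/2$. Testing the matrix inequality on $(e_i\pm e_j)/2$ gives $c_\pm^2/p+v_\pm^2\le1/(2r^2)$. Therefore

$$
(ab-1)|v_iv_j|=(1-c_+)^2+v_+^2-c_-^2-v_-^2\ \ge\ \Big(1-\frac{\sqrt p}{\sqrt2\,r}\Big)^2-\frac1{2r^2}\ \ge\ 0,
$$

where the last inequality is (4). ■

**Remark 1** With $p=1$ and $r=\sqrt2$, Proposition 2 says that whenever $\mu\mu'\preceq T\preceq I/2$, some distribution on $[-1,1]^m$ has mean $\mu$ and second moment $T$. The constant $1/2$ is optimal for $m\ge2$. Indeed, $T=\kappa I$ and $\mu=\sqrt{\kappa/2}\,(e_1+e_2)$ give $\mathbb E((1-\tilde z_1)(1-\tilde z_2))=1-\sqrt{2\kappa}$, which must be nonnegative.

**Theorem 1** *Suppose that $(\Sigma,\mathcal W)$ has dispersion at most $\theta<1$. Let $\nu$ be a measure on $\mathcal W$ with $M(\nu)\preceq\Gamma$ and mass $p\in(0,1-q^*(\theta)]$. Then there is $\mathbb P\in\mathbb F$ with $\mathbb P\ge\nu$.*

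**Proof :** Since $\Gamma-M(\nu)\succeq0$, there are a vector $a$ and a matrix $B$ of full column rank with

$$
\Gamma-M(\nu)=q\begin{pmatrix}1&a'\\a&aa'+BB'\end{pmatrix}.
$$

The Schur complement of the upper left entry of $M(\nu)\succeq0$ gives $\Sigma-q(aa'+BB')\succeq q^2aa'/p$. Equivalently,

$$
aa'/p+BB'\preceq\Sigma/q .
$$

Let $C$ be as in Definition 1. It is injective because $\mathcal W$ is bounded. Then $c=Ca$ and $V=CB$ satisfy (5) with $r^2=q/\theta$. Using $q=(1-\sqrt p)(1+\sqrt p)$, we find that

$$
\sqrt{2q/\theta}\ge1+\sqrt p\iff\sqrt p\le\frac{2-\theta}{2+\theta}\iff q\ge\frac{8\theta}{(2+\theta)^2}.\tag{6}
$$

Also, $q/\theta\ge1+p/2$ if and only if $q\ge3\theta/(2+\theta)$. The larger of these two lower bounds on $q$ is $q^*(\theta)$, so (4) holds.

Take $\tilde y$ from Proposition 2 and let $\mathbb Q$ be the distribution of $a+B\tilde y$. It is supported on $\mathcal W$, and $qM(\mathbb Q)=\Gamma-M(\nu)$. Hence $\mathbb P=\nu+q\mathbb Q$ belongs to $\mathbb F$. ■

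**Remark 2** Taking for $\nu$ a small point mass shows that every point of $\mathcal W$ is an atom of some member of $\mathbb F$. Lam et al. (2013) impose this as an assumption. It is automatic when the dispersion is below one.

### 3.2 Equality of the criteria

**Theorem 2** *Suppose that $(\Sigma,\mathcal W)$ has dispersion at most $\theta<1$, and write $q^*=q^*(\theta)$. For any number of affine objectives,*

$$
\max\{1-\tau,q^*\}=\max\{\bar\alpha,q^*\}=\max\{\alpha,q^*\}=\max\{\varphi,q^*\}.
$$

*In particular, if one of $\bar\alpha$, $\alpha$ and $\varphi$ exceeds $q^*$, then all three are equal.*

**Proof :** We have $\tau>0$ because $S$ is nonempty and $\Gamma\succ0$. Let $0<p<\min\{\tau,1-q^*\}$. Scaling down a feasible measure gives a measure $\nu$ on $S$ with mass $p$ and $M(\nu)\preceq\Gamma$. Theorem 1 provides $\mathbb P\in\mathbb F$ with $\mathbb P(S)\ge p$. Hence $\varphi\le\max\{1-\tau,q^*\}$, and Proposition 1 completes the proof. ■

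It follows that, over any set of decisions containing one with $\varphi>q^*$, the three criteria have the same maximizers. It also follows that $\max\{\varphi,q^*\}$ is componentwise quasi-concave, since $\alpha$ is. Above the threshold, the worst-case success probability thus favors diversification by itself.

Theorem 1 makes no reference to affine objectives, and it has a wider consequence.

**Corollary 1** *Suppose that the dispersion is at most $\theta<1$, and let $0<\epsilon<1-q^*(\theta)$. A Borel set has probability at most $\epsilon$ throughout $\mathbb F$ if and only if it does throughout $\mathbb G$. Every bounded Borel loss has the same worst-case CVaR at tail probability $\epsilon$ over the two families.*

**Proof :** If $\nu\le\mathbb Q\in\mathbb G$, then $M(\nu)\preceq\Gamma$. By Theorem 1, members of the two families dominate the same measures of mass at most $1-q^*(\theta)$. A set has $\mathbb Q$-probability above $\epsilon$ exactly when it carries such a measure $\nu\le\mathbb Q$ of mass above $\epsilon$. The CVaR of a loss $L$ under $\mathbb Q$ is the supremum of $\epsilon^{-1}\int L\,d\nu$ over measures $\nu\le\mathbb Q$ of mass $\epsilon$. ■

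## 4 Below the threshold

We now show that the threshold is optimal when $\theta\le2/3$. Both constructions choose objectives that force a worst-case distribution to fail at prescribed points.

**Lemma 2** *Let $f$ be a nonnegative quadratic function on $\Re^m$ with Hessian $2H$ and expectation $p\in(0,1)$ under $\mathbb F$. For $i\in N$, let $z^i\in\mathcal W$ satisfy $f(z^i)=1$, and let $h_i$ be affine and nonnegative on $\mathcal W$ with $h_i(z^i)=0$. Define*

$$
x_i(z)=h_i(z)-\nabla f(z^i)'(z-z^i),\qquad
\omega(z)=\min_i\big\{(z-z^i)'H(z-z^i)+h_i(z),\ f(z)\big\}.
$$

*Suppose that each $x_i$ takes a negative value on $\mathcal W$. Then $\omega\ge0$ on $\mathcal W$, and*

$$
\bar\alpha\ge q,\qquad\alpha\ge q+\min_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}(\omega(\tilde z)).
$$

**Proof :** Since $H\succeq0$, we have $\omega\ge0$ on $\mathcal W$. Expanding $f$ at $z^i$ gives $\min_i\{x_i,1\}=1-f+\omega$. Thus $f\ge1$ on each $S_i$, and Proposition 1 gives $\bar\alpha\ge1-\tau\ge q$. The bound on $\alpha$ follows by taking all $u_i=1$. The minimum is attained because $\mathbb F$ is weakly compact. ■

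### 4.1 Loss of exactness on a box

**Theorem 3** *Let $\theta\le2/3$ and $\theta/(2+\theta)<q<q^*(\theta)$. There is an instance with $\Sigma=I$, a centered box $\mathcal W$ and dispersion at most $\theta$ in which $\bar\alpha=q<\alpha$. If also $q<1-\theta$, the box can be taken to be the cube $[-\theta^{-1/2},\theta^{-1/2}]^m$ for some $m$.*

**Proof :** Put $R=\theta^{-1/2}$. The assumptions on $q$ and (6) give $\sqrt p<R\sqrt{2q}<1+\sqrt p$. We also have $q<3/4<2pR^2$. Fix a small $\phi>0$ such that

$$
R\sqrt{2q}<\sqrt p+\cos\phi,\qquad\sqrt q+\sin\phi<R\sqrt{2p}.\tag{7}
$$

Choose $L\ge R$ with $pL^2>1$, taking $L=R$ if $q<1-\theta$. For a large even $J$, let $\mathcal W=[-R,R]^2\times[-L,L]^J$.

*The failure points:* Define the orthonormal vectors

$$
s=\frac{e_1+e_2}{\sqrt2},\qquad t=\frac{e_1-e_2}{\sqrt2},\qquad w=\frac{e_3+\dots+e_{J+2}}{\sqrt J},
$$

and let $U$ be the orthogonal complement of their span. Put $g=t\cos\phi+w\sin\phi$ and $\bar g=w\cos\phi-t\sin\phi$. For unit vectors $v\in U$, consider

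$$
p^{-1/2}\big\|w\cos\phi+\sqrt{J-1}\,v\big\|_\infty .
$$

This is at most $p^{-1/2}(1+J^{-1/2})<L$ when the last $J$ entries of $v$ are $\pm J^{-1/2}$. It is at least $\sqrt{(J-1)/(2p)}>L$ when $v=(e_3-e_4)/\sqrt2$. The unit sphere of $U$ is connected, so we can fix $v$ for which it equals $L$. Let $z^1,\dots,z^n$ list the points

$$
p^{-1/2}\Big(-\sqrt q\,s\pm\big(\bar g+\sqrt{J-1}\,\Pi v\big)\Big),
$$

where $\Pi$ runs over the permutations of the last $J$ coordinates.

By (7), the first two coordinates of $z^i$ lie in $(-R,R)$. The others lie in $[-L,L]$, and one of them equals $\pm L$. Let $h_i$ be the slack in that active bound. The point $z^0=\sqrt{p/q}\,s$ also lies in $\mathcal W$.

*The objectives:* Let $\mathcal L$ be the line $z^0+\Re g$, and put

$$
f(z)=\frac{p}{J+1/q}\,\mathrm{dist}(z,\mathcal L)^2 .
$$

The squared distance equals $1/(pq)+J/p$ at each $z^i$. Its expectation under $\mathbb F$ is $J+1+p/q=J+1/q$. Hence $f(z^i)=1$, and $f$ has expectation $p$. Define $x_i$ as in Lemma 2. Since $\nabla f(z^i)'s<0$, the function $x_i$ is negative at $z^i-\epsilon s\in\mathcal W$ for small $\epsilon>0$.

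*The value of $\bar\alpha$:* Let $\mathbb Q$ put mass $q$ on $z^0$ and spread mass $p$ uniformly over the list $z^1,\dots,z^n$. The vectors $\Pi v$ average to zero, and the matrices $(J-1)\Pi vv'\Pi'$ average to the projection onto $U$. So $\mathbb Q$ has mean zero and covariance $I-gg'$, and it belongs to $\mathbb G$. As $x_i(z^i)=0$, Proposition 1 and Lemma 2 give $\bar\alpha=q$.

*The value of $\alpha$:* Suppose that $\alpha=q$. By Lemma 2, $\omega$ vanishes almost surely under some $\mathbb P\in\mathbb F$. The kernel of $H$ is $\Re g$, and $h_i$ is nonconstant along $g$ because $\sin\phi\ne0$. Hence $\mathbb P$ is concentrated on $\mathcal L\cup\{z^1,\dots,z^n\}$. Taking the expectation of $f$ gives $\mathbb P(\mathcal L)=q$.

We have $g'z^i=0$ for every $i$. On $\mathcal L\cap\mathcal W$, the bounds on the first two coordinates give

$$
\sqrt{p/(2q)}+|g'z|\cos\phi/\sqrt2\le R,
$$

so $q(g'z)^2<1$ by (7). Therefore $\mathbb E_{\mathbb P}((g'\tilde z)^2)<1$, contradicting $\Sigma=I$. ■

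For $\theta=1/3$, Theorem 3 produces a cube at every level in $(1/7,24/49)$. Thus $24/49$ is the exact dimension-free threshold for the families $\mathbb F(\delta,\delta/\sqrt3)$ used by Lam et al. (2013).

### 4.2 Loss of tractability

Fix $\theta$ and a rational level $q\in(0,1)$, and consider the following problem.

**Problem EVAL$(\theta,q)$.** The input consists of a rational $\Sigma\succ0$, a polytope $\mathcal W$, rational affine objectives and an accuracy $\epsilon>0$ written in binary. The polytope is given by rational linear inequalities, with auxiliary variables allowed. The dispersion is promised to be at most $\theta$. Compute $\max\{\alpha,q\}$ to within $\epsilon$.

Let $\mathrm{CUT}_k$ be the convex hull of $\{yy':y\in\{-1,1\}^k\}$. We use the fact that it is NP-hard to decide whether a rational matrix belongs to $\mathrm{CUT}_k$. Pitowsky (1991) proves this for the affinely equivalent correlation polytope; see also Deza and Laurent (1997).

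**Theorem 4** *Let $\theta\le2/3$. Problem EVAL$(\theta,q)$ is solvable in polynomial time if $q\ge q^*(\theta)$, and is NP-hard if $q<q^*(\theta)$. Hardness holds with $2\lceil4/\theta\rceil$ objectives and a support that is the convex hull of a cube and $2\lceil4/\theta\rceil+2$ points. The same statements hold with $\varphi$ in place of $\alpha$.*

**Proof :** If $q\ge q^*(\theta)$, then by Theorem 2 it suffices to approximate (2). Since $\tau\le1$, we may add the constraint $\mathrm{tr}(F\Gamma)\le3$. The feasible set then lies in a ball and contains a ball around $\mathrm{diag}(3/2,\Sigma^{-1}/m)$, both with radii of polynomial bit length. Separation requires a semidefiniteness test and $n$ convex quadratic programs, which take polynomial time (Kozlov et al., 1980). The ellipsoid method therefore applies (Grötschel et al., 1988).

Now let $q<q^*(\theta)$, so that $p>1/4$.

*Preparing the input:* Let $Y^0$ be a rational symmetric $k\times k$ matrix with common denominator $\Delta$. We may assume that $k\ge2$ and that $Y^0$ is positive semidefinite with unit diagonal. Put $D=\binom k2$. In the off-diagonal coordinates, $\mathrm{CUT}_k$ has vertices in $\{-1,1\}^D$ and contains the origin in its interior. By Cramer's rule, its facets have the form

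$$
\sum_{i<j}g_{ij}Y_{ij}\le g_0,
$$

with $g_0>0$ and integer coefficients of absolute value at most $D!$.

Let $\delta=1/(2\Delta D!+2)$ and $Y=(1-\delta)Y^0+\delta I\succ0$. If $Y^0\in\mathrm{CUT}_k$, then $Y\in\mathrm{CUT}_k$. Otherwise $Y^0$ violates some facet by at least $1/\Delta$, and for that facet

$$
\sum_{i<j}g_{ij}Y_{ij}\ge g_0+\frac1{2\Delta}.\tag{8}
$$

*The parameters:* By (6) and $p>1/4$, the number $a=1/(p+\sqrt p)$ satisfies

$$
\sigma^2:=2a^2pq<\theta,\qquad ap<1,\qquad aq<1 .
$$

Fix a slightly larger rational $a$ for which these inequalities persist. Then $b=1-ap$ satisfies $0<b<a\sqrt p$. By bisection, find a rational $c>0$ with $O(\log k)$ bits such that $0<c^2-a^2p\le(a^2p-b^2)\sigma^2/k$. Put

$$
\lambda=\frac{c^2-a^2p}{c^2-b^2}\in(0,\sigma^2/k),\qquad J=\lceil4/\theta\rceil .
$$

*The instance:* The factors are $z=(z_1,z_2,y,w)\in\Re^2\times\Re^k\times\Re^J$, with covariance

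$$
\Sigma=\mathrm{diag}\big(\sigma^2I_2,\ q\lambda Y,\ (4p/J)I_J\big)\preceq\theta I.
$$

We describe points by $(s,t,y,w)$, where $s=(z_1+z_2)/2$ and $t=(z_1-z_2)/2$. Under $\mathbb F$, the variables $s$ and $t$ are uncorrelated, each with variance $a^2pq$. Let $\mathcal W$ be the convex hull of the cube $\{\|z\|_\infty\le1\}$ and the points

$$
\zeta^\pm=(ap,\pm c,0,0),\qquad z^{l\pm}=(-aq,0,0,\pm2e_l),\quad l=1,\dots,J.
$$

The dispersion is at most $\theta$. For a small fixed rational $\gamma>0$, apply Lemma 2 to the points $z^{l\pm}$ with

$$
f=(1-\gamma)\frac{(s-ap)^2}{a^2}+\gamma\frac{|w|^2}4,\qquad h_{l\pm}=\gamma(2\mp w_l).
$$

Here $f(z^{l\pm})=1$, and $f$ has expectation $p$. The resulting objectives are

$$
x_{l\pm}=\frac{2(1-\gamma)}a(s+aq)+2\gamma(2\mp w_l).
$$

Since $aq<1$, they are negative at the cube point $(-1,0,0,0)$ when $\gamma$ is small.

*The case $Y^0\in\mathrm{CUT}_k$:* Let $\tilde y$ be a random sign vector with second moment $Y$. Using independent fair signs and a uniform index $l$, let $\mathbb P$ select

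- $z^{l\pm}$ with probability $p$,
- $\zeta^\pm$ with probability $q(1-\lambda)$,
- the cube point $(ap,\pm b,\pm\tilde y,0)$ with probability $q\lambda$.

The identity $(1-\lambda)c^2+\lambda b^2=a^2p$ gives the required variance of $t$. The other moments are immediate, so $\mathbb P\in\mathbb F$. Each $z^{l\pm}$ lies in the closure of $S$.

The pair $(0,\Sigma)$ is interior to the set of moment pairs of distributions on $\mathcal W$. Otherwise some nonzero quadratic would be nonnegative on $\mathcal W$ with expectation zero under $\mathbb F$. By Remark 2 it would vanish on all of $\mathcal W$, which is impossible.

Given $\xi\in(0,1)$, we can therefore move the atoms $z^{l\pm}$ slightly into $S$, and restore the moments by mixing in another distribution on $\mathcal W$ with weight $\xi$. The result lies in $\mathbb F$ and fails with probability at least $(1-\xi)p$. Hence $\varphi\le q$, and Lemma 2 gives $\alpha=\varphi=q$.

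*The case $Y^0\notin\mathrm{CUT}_k$:* Let $Z_0=\{z\in\mathcal W:s=ap,\ w=0\}$, and let $Z$ consist of $Z_0$ and the points $z^{l\pm}$. Setting $w=0$ sends each $z^{l\pm}$ into the cube. It therefore sends $\mathcal W$ into the convex hull of the cube and $\zeta^\pm$.

It follows that every point of $Z_0$ is a convex combination of $\zeta^\pm$ and a cube point with $s=ap$. Such a cube point has $|t|\le b$. By convexity,

$$
t^2+(c^2-b^2)\|y\|_\infty^2\le c^2\qquad\text{on }Z_0.\tag{9}
$$

Take the facet in (8) and define

$$
G(z)=g_0\Big(\frac{c^2(s+aq)}a-t^2\Big)-(c^2-b^2)\sum_{i<j}g_{ij}y_iy_j .
$$

By multilinearity and homogeneity, $\sum_{i<j}g_{ij}y_iy_j\le g_0\|y\|_\infty^2$. So (9) gives $G\ge0$ on $Z_0$. Also $G(z^{l\pm})=0$. On the other hand, for every $\mathbb P\in\mathbb F$,

$$
\mathbb E_{\mathbb P}(G)=q(c^2-a^2p)\Big(g_0-\sum_{i<j}g_{ij}Y_{ij}\Big)\le-\frac{q(c^2-a^2p)}{2\Delta}.\tag{10}
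$$

It remains to turn (10) into a gap. Distances below are in the maximum norm, and implied constants depend only on $\theta$ and $q$. The diameter of $\mathcal W$ is $O(1)$. We claim that every $z\in\mathcal W$ is within $O(\sqrt{\omega(z)})$ of $Z$.

If $\omega(z)=f(z)$, then $|w|$ and $|s-ap|$ are $O(\sqrt{\omega(z)})$. Set $w=0$, and then move toward whichever of the cube points $(\pm1,0,0,0)$ lies across the hyperplane $s=ap$. We reach $Z_0$ after a fraction at most $|s-ap|/b$ of the way.

Otherwise $\omega(z)\ge\gamma(2\mp w_l)$ for some $l$ and sign. Every generator of $\mathcal W$ other than $z^{l\pm}$ has $2\mp w_l\ge1$. In a convex representation of $z$, these generators thus have total weight at most $\min\{1,\omega(z)/\gamma\}\le\sqrt{\omega(z)/\gamma}$. This proves the claim.

The function $G$ is $O(k^2D!)$-Lipschitz on $\mathcal W$. Hence $G\ge-\kappa k^2D!\sqrt\omega$ on $\mathcal W$ for a fixed integer $\kappa$. By (10), Jensen's inequality and Lemma 2,

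$$
\varphi\ge\alpha\ge q+\eta,\qquad\eta=\Big(\frac{q(c^2-a^2p)}{2\Delta\,\kappa k^2D!}\Big)^2 .
$$

The rational number $\eta$ has polynomial bit length. Solving EVAL$(\theta,q)$ with $\epsilon=\eta/3$, for either criterion, decides whether $Y^0\in\mathrm{CUT}_k$. ■

## 5 Conclusion

For affine objectives and dispersion at most $\theta<1$, the S-MOS criterion and its supremum convolution approximation both equal the worst-case success probability above the level $q^*(\theta)$. For $\theta\le2/3$, the same level $8\theta/(2+\theta)^2$ marks the end of dimension-free exactness and, unless P = NP, the end of polynomial-time evaluation on polytopes.

Several questions remain. For $2/3<\theta<1$ we have shown only that (1) is sufficient. Our hardness proof uses high precision, correlated factors and supports larger than a box, so it does not settle the complexity on boxes or at fixed accuracy. Finally, the results concern the semidefinite approximation. They do not cover the second-order cone approximation that Lam et al. (2013) use in their experiments, and they do not make the maximization over decisions convex.
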